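# Comparing Graphical Models by Their Order Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of comparing two probabilistic graphical models through their order statistics, that is, through their sorted lists of probabilities. We show that the natural comparisons are complete for classes in the second level of the counting hierarchy, even when neither model has an edge. Deciding whether one distribution majorizes the other is $\mathrm{coNP}^{\mathrm{PP}}$-complete. Deciding whether the largest difference between the two lists exceeds a threshold is $\mathrm{NP}^{\mathrm{PP}}$-complete, and the same question for their total variation distance is $\mathrm{PP}^{\mathrm{PP}}$-complete. The hard pairs of models differ in only two or three variables. We also show that this last distance is NP-hard to approximate within a factor $2^{n^{1-\delta}}$, although the ordinary total variation distance between such models has a fully polynomial approximation scheme.

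## 1 Introduction

Sorting the probabilities of a probabilistic graphical model (PGM) gives a curve whose $r$-th point is the $r$-th order statistic. Smith *et al.* [2017] showed that finding an assignment of a given rank is NP-hard even for models without edges. One use they suggest for order statistics is to draw the curves of two distributions and compare them. We ask how hard **the comparison itself** is. Is one distribution more concentrated than the other at every rank? How far apart are the two curves?

Both questions have standard formulations. The first is *majorization* [Marshall *et al.*, 2011]: for every $r$, the $r$ best explanations of one model carry at least as much probability as the $r$ best explanations of the other. For the second, half the area between the curves is the total variation distance up to relabeling, a standard loss for learning the shape of a distribution [Han *et al.*, 2018].

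To our knowledge, the complexity of these comparisons has not been studied. The closest results concern quantities that can be computed in polynomial time with a counting oracle. Finding the $r$-th most probable explanation is $\mathrm{P}^{\mathrm{PP}}$-complete [Kwisthout, 2008], and the $K$-th largest subset problem is PP-complete under Turing reductions [Haase and Kiefer, 2016]. For product distributions, the ordinary total variation distance is #P-complete [Bhattacharyya *et al.*, 2024], as is the related problem of optimal privacy composition [Murtagh and Vadhan, 2016]. That distance can nevertheless be approximated to any relative error in polynomial time [Feng *et al.*, 2023; 2024].

Some PGM queries are known to lie higher. Marginal MAP is $\mathrm{NP}^{\mathrm{PP}}$-complete [Park and Darwiche, 2004], and the same-decision probability is $\mathrm{PP}^{\mathrm{PP}}$-complete [Choi *et al.*, 2012]. Their extra level comes from the graph. At bounded treewidth the inner sums become easy, and the two problems fall into NP and PP.

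We prove two main results. (i) Comparing order statistics is complete for these higher classes *at treewidth zero*, where a model is just a list of coin biases. In particular, even an oracle for order statistics does not give the area between two curves in polynomial time, unless the counting hierarchy collapses. (ii) That area has no useful relative approximation unless $\mathrm P=\mathrm{NP}$. We also observe that the quantization idea of Smith *et al.* gives additive approximations at bounded treewidth.

## 2 Preliminaries and Notation

A Markov network over $n$ variables with values in $\{-1,1\}$ is a set $\Phi$ of potentials, given as tables of non-negative rationals in binary. It represents the distribution $p(\omega)=\frac1{Z_p}\prod_{\phi\in\Phi}\phi(\omega)$, where $Z_p>0$. It is *independent* if every potential is univariate. We identify a network with its distribution and write $p_{(1)}\le\dots\le p_{(2^n)}$ for the sorted probabilities.

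Throughout, $\xi$ is a vector of independent uniform signs. A *sign sum* is a random variable $a\cdot\xi$, where $a$ is a rational vector. We write $\|a\|=\sum_i|a_i|$, and $[\,\cdot\,]$ denotes an indicator.

### 2.1 Comparison Queries

**Definition.** Let $p$ and $q$ be networks over the same variables. We say that $p$ *majorizes* $q$, written $p\succeq q$, if $\sum_{i\ge r}p_{(i)}\ge\sum_{i\ge r}q_{(i)}$ for every $r$. The *sorted distances* are
$$d_\infty(p,q)=\max_r|p_{(r)}-q_{(r)}|,\qquad d_1(p,q)=\tfrac12\sum_r|p_{(r)}-q_{(r)}|.$$

By a classical criterion, $p\succeq q$ if and only if $\sum_\omega|p(\omega)-t|\ge\sum_\omega|q(\omega)-t|$ for every real $t$ [Marshall *et al.*, 2011].

### 2.2 Gap Functions

A bounded random variable $X$ has distribution function $F_X$ and quantile function $Q_X(s)=\inf\{t:F_X(t)\ge s\}$, $0<s<1$. For two such variables, define
$$\Delta_{X,Y}(t)=32\big(\mathbb E|X-t|-\mathbb E|Y-t|\big),$$
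$$W_\infty(X,Y)=\sup|Q_X-Q_Y|,\qquad W_1(X,Y)=\int_0^1|Q_X-Q_Y|=\int_{\mathbb R}|F_X-F_Y|.$$
We call $\Delta=\Delta_{X,Y}$ the *gap function*. The factor 32 keeps later numbers integral. Almost everywhere,
$$\Delta'=64(F_X-F_Y).\tag{1}$$
If $X$ and $Y$ have densities, then $\Delta$ is continuously differentiable and $\Delta''$ is 64 times the difference of the densities. Formulas for second derivatives are meant almost everywhere.

**Perturbation bounds.** Suppose that $X$ and $Y$ are changed pointwise by at most $s$ and $s'$. Then $W_1$ and $W_\infty$ change by at most $s+s'$, and $\Delta$ changes by at most $32(s+s')$. If $X$ and $Y$ have densities bounded by $1/8$, then by (1), $\Delta'$ changes by at most $8(s+s')$.

### 2.3 Counting Sequences

Let $\psi(j,z)$ be a Boolean circuit, where $j\in\{1,\dots,J\}$, $J$ is a power of two, and $z\in\{0,1\}^k$. Its *counting sequence* is $f(j)=|\{z:\psi(j,z)=1\}|$, extended by $f(0)=f(J+1)=0$. We use two standard complete problems [Wagner, 1986; Torán, 1991; Littman *et al.*, 1998]. Given $\psi$ and integers $0\le\theta<2^k$ and $K$:

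- deciding whether $f(j)>\theta$ for some $j$ is $\mathrm{NP}^{\mathrm{PP}}$-complete;
- deciding whether $f(j)>\theta$ for at least $K$ values of $j$ is $\mathrm{PP}^{\mathrm{PP}}$-complete.

From here on, completeness refers to polynomial-time many-one reductions.

## 3 Computational Complexity of Comparison on Independent Markov Networks

In this section we show that independent networks are as hard to compare as arbitrary ones.

**Theorem 1.** *Given Markov networks $p,q$ and a rational number $K$:*

*(a) deciding whether $p\succeq q$ is $\mathrm{coNP}^{\mathrm{PP}}$-complete;*

*(b) deciding whether $d_\infty(p,q)>K$ is $\mathrm{NP}^{\mathrm{PP}}$-complete;*

*(c) deciding whether $d_1(p,q)>K$ is $\mathrm{PP}^{\mathrm{PP}}$-complete.*

*Hardness holds for independent networks that differ in only two variables in (a) and (c), and in only three variables in (b).*

The number two in (a) is the smallest possible. If the networks differ in one variable, then $p\succeq q$ exactly when that variable is at least as biased in $p$ as in $q$. Necessity follows by comparing the largest probabilities. For sufficiency, $q$ is then a mixture of $p$ and the copy of $p$ with that variable flipped.

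The proof makes a gap function trace an arbitrary counting sequence. The usual subset-sum encoding [Karp, 1972] stores the sequence in the central atoms of a sign sum. However, that sum has exponentially many other atoms, which we do not control and which a comparison also examines. We build a gap function with a flat bottom, a tiny dent in the middle, and curved walls. Adding the sign sum to both variables copies the dent to every atom. Only the two extreme atoms reach the walls. They contribute a parabola that is negligible over the central atoms and outweighs the dents everywhere else.

It is known that a shared independent component can change the outcome of such a comparison [Jonathan and Plenio, 1999; Pomatto *et al.*, 2020]. In our construction that component carries the circuit.

### 3.1 From Sign Sums to Networks

**Proposition 1.** *Given $a,b\in\mathbb Q^n$ and a rational $0<\zeta\le1/2$, let $R=1+\max(\|a\|,\|b\|)$, $\epsilon=\zeta/R^2$, and*
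$$p(\omega)=\prod_i\frac{1+\epsilon a_i\omega_i}2,\qquad q(\omega)=\prod_i\frac{1+\epsilon b_i\omega_i}2.$$
*The variables $X_p=(2^np(\xi)-1)/\epsilon$ and $X_q=(2^nq(\xi)-1)/\epsilon$ have mean zero and are pointwise within $\zeta$ of $a\cdot\xi$ and $b\cdot\xi$. Moreover, $p\succeq q$ if and only if $\Delta_{X_p,X_q}\ge0$ everywhere, and*
$$d_1(p,q)=\tfrac\epsilon2W_1(X_p,X_q),\qquad d_\infty(p,q)=\epsilon2^{-n}W_\infty(X_p,X_q).$$

*Proof.* In $\prod_i(1+\epsilon a_i\xi_i)$, the terms of degree at least two have total absolute value at most $e^{\epsilon R}-1-\epsilon R\le\epsilon^2R^2=\epsilon\zeta$. The means are zero because $p$ and $q$ sum to one. The remaining claims follow from Section 2.1, since the same increasing affine map is applied to both lists of probabilities. □

### 3.2 Encoding a Counting Sequence

Fix a circuit $\psi$, and let $\Lambda$ be the least power of two with $\Lambda\ge100(J+1)^2$.

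**Lemma 1.** *In polynomial time one can construct integer linear forms $L$ and $I$ on $\{-1,1\}^m$, with $2^m\ge4\Lambda2^k$, such that:*

1. *every coefficient of $L$ is nonzero, $\|L\|\ge3$, and $|I|\le2J$;*
2. *if $L(\xi)=0$, then $I(\xi)\in\{\pm2,\pm4,\dots,\pm2J\}$;*
3. *for $1\le j\le J$, each of the values $2j$ and $-2j$ is taken by $I$ at exactly $4\Lambda f(j)$ zeros of $L$.*

*Proof.* Write $\psi$ with NAND gates and add $\log_2(4\Lambda)$ unused inputs. Introduce a sign for each input and each gate, and one further sign $\xi_0$. Impose the following equations, each using a fresh sign $s$ where one appears:

- $x+s=0$ for each input $x$;
- $x+x'+2o-s-\xi_0=0$ for each gate with inputs $x,x'$ and output $o$;
- $o-\xi_0=0$ for the output $o$ of the circuit.

Read $+1$ as true. When $\xi_0=1$, the gate equation forces $o=\mathrm{NAND}(x,x')$ and determines $s$. Hence the solutions with $\xi_0=1$ correspond bijectively to the accepted inputs. The solutions with $\xi_0=-1$ are their negatives.

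Let $L_0,L_1,\dots$ be the left-hand sides and put $L=\sum_i7^iL_i$. A sum $\sum_i7^ic_i$ with integers $|c_i|\le6$ vanishes only if every $c_i$ does. So $L(\xi)=0$ exactly when all the equations hold. Every sign occurs in some equation, so the same fact shows that no coefficient of $L$ vanishes.

Finally, let $y_0,y_1,\dots$ be the input signs that encode $j-1$ in binary, and put $I=2\xi_0+\sum_i2^i(\xi_0+y_i)$. This equals $2j$ when $\xi_0=1$. □

### 3.3 Tracing a Counting Sequence

Define the bump
$$\kappa(x)=\begin{cases}1-2x^2,&|x|\le1/2,\\2(1-|x|)^2,&1/2\le|x|\le1,\\0,&|x|\ge1,\end{cases}$$
and put $\tilde f(x)=\sum_{j=1}^Jf(j)\kappa(x-j)$. On $[0,1]$, $\kappa$ decreases and $\kappa(x)+\kappa(x-1)=1$. Thus $\tilde f$ agrees with $f$ at $0,\dots,J+1$ and is monotone between consecutive integers.

Let $U$ be uniform on $[-4,4]$ and independent of all signs. We will replace it by a sign sum in Section 3.5.

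**Lemma 2.** *Given $\psi$ and $\theta$, one can compute in polynomial time rational vectors $a,b$ that differ in only two coordinates, and positive rationals $u$, $\mu$ and $\gamma\le1$, with the following properties. The variables $X=U+a\cdot\xi$ and $Y=U+b\cdot\xi$ satisfy $|X|\le16$ and $|Y|\le12.5$. Their gap function $\Delta$ is even, and:*

*(i) for $0\le x\le J+1$,*
$$\Delta(2ux)=\gamma\Big(\theta+\tfrac12-\tilde f(x)+\frac{x^2}{\Lambda}\Big);$$

*(ii) for some $t^*<13$, $\Delta$ is nondecreasing on $[2u(J+1),t^*]$ and nonincreasing on $[t^*,\infty)$, with $\Delta(t^*)=\mu$, $\Delta(13)\ge1$, and $\Delta(t)=0$ for $t\ge16$.*

*Proof.* Take $L,I,m$ from Lemma 1 and set
$$\rho=10^{-4},\quad\eta=\frac\rho{\|L\|-1},\quad\delta=\frac{2^{-m}\eta}{100},\quad u=\frac\delta{2(J+1)},\quad\gamma=\Lambda u^22^{-m}.$$
Note that $\eta\le\rho/2$. A last parameter $v$, with $|v|\le21\rho$, is chosen in Step 3. Consider five independent variables, each using its own signs:

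- $S=U+2\xi_1$, whose density is $\frac1{16}\big([|t|<2]+[|t|<6]\big)$.
- $A$, uniform on $\{\pm(2+2u),\pm(9+v)\}$. This is a sign sum whose two coefficients are half the sum and half the difference of $9+v$ and $2+2u$.
- $B$, uniform on $\{\pm(6-\rho+u)\}$. We regard it as a sign sum with second coefficient zero.
- $V$, the sign sum with coefficients $\rho/2,\rho/2,\rho$. It takes each of $0,\pm\rho$ with probability $1/4$ and each of $\pm2\rho$ with probability $1/8$.
- $T=\eta L(\xi)+uI(\xi)$.

We have $|V+T|\le4\rho$. Put
$$X=A+S+V+T,\qquad Y=B+S+V+T.$$
These variables have the required form and bounds, and their densities are at most $1/8$. They are symmetric, so $\Delta$ is even and vanishes for $t\ge16$. We analyze $\Delta$ through
$$G=\Delta_{A+S,\,B+S},\qquad H(t)=\mathbb E\,G(t-V),\qquad\Delta(t)=\mathbb E\,H(t-T).$$

**Step 1: the overall shape.** Let $G_0$ be the function $G$ for $u=v=\rho=0$. Adding shifted copies of the density of $S$ gives the following table, starting from $G_0'(0)=0$.

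| interval | (0,3) | (3,4) | (4,7) | (7,8) | (8,11) | (11,12) | (12,15) |
|---|---|---|---|---|---|---|---|
| $G_0''$ | 1 | 2 | −2 | −1 | 0 | −1 | 1 |
| $G_0'$ at the right end | 3 | 5 | −1 | −2 | −2 | −3 | 0 |

Since $\mathbb E|S+2|=3$, we have $G_0(0)=32\big(\frac{3+9}2-6\big)=0$. Since $G_0(15)=0$, the table gives $G_0(13)=2$. It also gives $G_0'\ge1$ on $[1,6]$ and $G_0'\le-1/2$ on $[6.75,13]$.

**Step 2: the flat bottom and the dent.** For $|t|\le2$, the atoms of $A$ contribute $3-[|t|<2u]$ to $G''$, and those of $B$ contribute $-2-2[|t|<\rho-u]$. Hence, for $|t|\le3/2$,
$$H''(t)=1-2\Pr(|t-V|<\rho-u)-\Pr(|t-V|<2u).\tag{2}$$
For $|t|<\rho-2u$ this equals $\frac12[|t|<u]-\frac14[|t|<2u]$. As $H$ is even,
$$H(t)=H(2u)-\frac{u^2}4\,\kappa\Big(\frac t{2u}\Big)\qquad\text{for }|t|<\rho-2u.\tag{3}$$
Equation (2) also gives
$$H''(t)=1-2\cdot\tfrac38=\tfrac14\qquad\text{for }\rho+2u<|t|<2\rho-2u.\tag{4}$$

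**Step 3: the central window.** Let $0\le t\le\eta/2$. We evaluate $\mathbb E\,H(t-T)$, using $u|I|+2u\le\delta<\eta/2$.

Exactly two sign vectors have $|L|=\|L\|$. They give $T=\pm\tau$, where $|\tau-(\rho+\eta)|\le2Ju$. Both $\tau-t$ and $\tau+t$ lie in the range of (4). Together these two vectors contribute $2^{-m}\big(2H(\tau)+t^2/4\big)$.

Every other sign vector has $|L|\le\|L\|-2$, that is, $\eta|L|\le\rho-\eta$. So $t-T$ lies in the range of (3). If $L\ne0$, then $|t-T|\ge\eta/2-u|I|>2u$ and the bump in (3) vanishes. The vectors with $L=0$ are counted by Lemma 1. Altogether,
$$\Delta(t)=\Delta(0)+2^{-m}\frac{t^2}4-\gamma\,\tilde f\Big(\frac t{2u}\Big)\qquad\text{for }0\le t\le\eta/2,\tag{5}$$
where
$$\Delta(0)=(1-2^{1-m})H(2u)+2^{1-m}H(\tau).$$
This rational number is computable in polynomial time, because $H$ is an explicit piecewise quadratic with a bounded number of pieces.

We now choose $v$. For $|t|\le2$, the two outer atoms of $A$ contribute exactly $16(9+v)$ to $G(t)$. Thus $\Delta(0)$ is an affine function of $v$ with slope 16. At $v=0$, each of $X$ and $Y$ is within $5\rho$ of its counterpart in Step 1, so $|\Delta(0)|\le320\rho$. Also, $2^m\ge4\Lambda2^k$ gives $\gamma(\theta+\frac12)\le u^2\le\rho$. We can therefore compute $v$ with $|v|\le21\rho$ such that $\Delta(0)=\gamma(\theta+\frac12)$. Substituting $t=2ux$ in (5) proves (i).

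**Step 4: outside the window.** On $[\delta,\eta/2]$ the last term of (5) vanishes, so $\Delta$ increases there.

Next, let $\Delta_0$ be the gap function obtained by setting $u=0$ while keeping $\rho$, $\eta$ and $v$. An open interval of length $2\rho$ has probability at most $1/2$ under $V$. So the right-hand side of (2) is non-negative when $u=0$, and $\Delta_0$ is convex on $[-1,1]$. The computation in Step 3 gives $\Delta_0'(\eta/2)=2^{-m}\eta/4$. Setting $u=0$ moves each of $X$ and $Y$ by at most $\delta$. Therefore
$$\Delta'(t)\ge2^{-m}\eta/4-16\delta>0\qquad\text{for }\eta/2\le t\le1.$$

Finally, $X$ and $Y$ are within $25\rho$ and $5\rho$ of their counterparts in Step 1. Hence $|\Delta-G_0|<0.1$ and $|\Delta'-G_0'|<0.1$ everywhere. It follows that $\Delta'>0$ on $[1,6]$, that $\Delta'<0$ on $[6.75,13]$, and that $\Delta(13)\ge1$. For $t\ge13$ we have $F_Y(t)=1$, so $\Delta'(t)\le0$ by (1).

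It remains to treat $[6,6.75]$. The breakpoints of the shifted densities have moved by less than $0.1$, so $G''=-2$ on $[5,6.9]$. Since $V+T$ has mean zero,
$$\Delta(t)=G(t)-\mathbb E(V+T)^2\qquad\text{for }6\le t\le6.75.$$
The second moment of a sign sum is the sum of its squared coefficients. So this is an explicit concave quadratic, and we can compute its maximizer $t^*$ and its maximum $\mu$ exactly. This proves (ii). □

### 3.4 The Variation of a Counting Sequence

By (1), $W_1$ measures how much the gap function rises and falls. We therefore consider
$$\operatorname{var}(f)=\sum_{j=0}^J|f(j+1)-f(j)|.$$

**Lemma 3.** *Given a circuit and an integer $K$, deciding whether its counting sequence satisfies $\operatorname{var}(f)\ge K$ is $\mathrm{PP}^{\mathrm{PP}}$-hard.*

*Proof.* Let $h$ be a counting sequence with values in $\{0,\dots,N\}$, where $N=2^k$, and let $0\le\theta<N$. We express the number of $y$ with $h(y)>\theta$ as a sum of absolute values with no negative coefficients. For an integer $0\le x\le N$,
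$$|x-\theta|-|x-\theta-1|=2[x>\theta]-1,\qquad\sum_{i=0}^N|x-i|+x(N-x)=\binom{N+1}2.$$
Adding these identities cancels the negative term:
$$|x-\theta|+\sum_{\substack{0\le i\le N\\i\ne\theta+1}}|x-i|+x(N-x)=\binom{N+1}2-1+2[x>\theta].\tag{6}$$

Put $x=h(y)$ and sum over $y$. The product $h(y)(N-h(y))$ counts pairs consisting of an accepted and a rejected string. After padding with zero terms, the sum of the left-hand sides thus has the form $\sum_{s=1}^M|g(s)-g'(s)|$. Here $M$ is a power of two, and $g,g'$ are the counting sequences of circuits on strings of length $2k$, constructible in polynomial time.

Let $J=4M$. Set $f(2s)=g(s)+(N^2-g'(s))$ for $1\le s\le M$, and $f(j)=N^2$ for all other $1\le j\le J$. This is a counting sequence, since $N^2-g'(s)$ counts rejected strings. Moreover,
$$\operatorname{var}(f)=2N^2+2\sum_s|g(s)-g'(s)|.$$
By (6), this is a known integer plus $4\,|\{y:h(y)>\theta\}|$. □

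### 3.5 Proof of Theorem 1

**Membership.** Scale the potentials to integers and compute $Z=Z_pZ_q$ with a #P oracle, which is equivalent to a PP oracle. Then $Zp(\omega)$ and $Zq(\omega)$ are integers between $0$ and $Z$. For an integer $t$, the oracle gives $\sum_\omega|Zp(\omega)-t|$ and $n_p(t)=|\{\omega:Zp(\omega)\le t\}|$, and likewise for $q$.

The difference between the two sums is piecewise linear in $t$, has integer breakpoints, and vanishes outside $[0,Z]$. So a failure of majorization is certified by an integer $t$. For (b), guess $r$ and find both order statistics by binary search. For (c),
$$2Z\,d_1(p,q)=\sum_{t=0}^Z|n_p(t)-n_q(t)|$$
is a $\#\mathrm P^{\#\mathrm P}$ function. Comparing it with $2ZK$ is in $\mathrm{PP}^{\mathrm{PP}}$.

**The networks.** Take $X$ and $Y$ from Lemma 2. We may write $U=\sum_{i\ge1}2^{2-i}\xi_i'$ with fresh signs. Truncate this series after $O(\log(1/\gamma))$ terms and apply Proposition 1. In polynomial time we obtain independent networks $p,q$ that differ in two variables, with $X_p$ and $X_q$ within $\gamma/10^4$ of $X$ and $Y$. Their gap function is within $\gamma/100$ of $\Delta$.

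**Hardness of (a).** Suppose that $f(j)>\theta$ for some $j$. Lemma 2(i) gives $\Delta(2uj)\le-\gamma/4$, so $p\not\succeq q$.

Suppose instead that $f\le\theta$ everywhere. Lemma 2 gives $\Delta\ge0$ everywhere and $\Delta\ge\gamma/2$ on $[-13,13]$. Hence $\Delta_{X_p,X_q}>0$ on that interval. For $|t|\ge13$, we use that $|X_q|<13$ and that both means are zero:
$$\mathbb E|X_q-t|=|t|\le\mathbb E|X_p-t|.$$
Thus $p\succeq q$.

**Hardness of (b).** Let $U'$ be uniform on $[0,96]$ and let $\nu$ be uniform on $\{0,1\}$, both independent of everything else. Put
$$X'=X+U'+32\nu,\qquad Y'=Y+U'+64\nu.$$
We have $96F_{X+U'}(t)=\mathbb E(t-X)_+-\mathbb E(t-96-X)_+$, and likewise for $Y$. Since $\mathbb EX=\mathbb EY$, it follows that
$$192\,(F_{X'}-F_{Y'})(t)=\frac{\Delta(t)-\Delta(t-96)}{64}+96\big(F_{X+U'}(t-32)-F_{Y+U'}(t-64)\big).$$
Because $|X|,|Y|\le16$, the last term is non-negative, vanishes for $t\le16$, and equals 32 on $[80,112]$. The term $\Delta(t-96)/64$ vanishes outside $[80,112]$ and is at most 16.

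If $f\le\theta$ everywhere, then $\Delta\ge0$. So $F_{X'}\ge F_{Y'}$, and hence $Q_{X'}\le Q_{Y'}$.

Otherwise, $F_{Y'}(t)-F_{X'}(t)\ge\gamma/(4\cdot64\cdot192)$ at some $t=2uj$. The density of $X'$ is at most $1/96$. So at $s=F_{Y'}(t)$ we have $Q_{X'}(s)-Q_{Y'}(s)\ge\gamma/512$.

The variables $X'-64$ and $Y'-80$ are symmetric, so
$$W_\infty(X'-64,\,Y'-80)=16+\sup(Q_{X'}-Q_{Y'}).$$
They differ in three coefficients. Convert them to networks as above, truncating both uniform variables, with pointwise error at most $\gamma/10^4$. Then $d_\infty>\epsilon2^{-n}(16+\gamma/1000)$ if and only if some $f(j)$ exceeds $\theta$.

**Hardness of (c).** Take an instance $f,K$ of Lemma 3, and build $p,q$ from $X,Y$ with $\theta=0$. By (1) and symmetry, $32W_1(X,Y)=\int_0^\infty|\Delta'|$.

By Lemma 2(i), the integral over $[0,2u(J+1)]$ is within $\gamma/100$ of $\gamma\operatorname{var}(f)$. By Lemma 2(ii), the rest equals $2\mu-\Delta(2u(J+1))$, which is within $\gamma/100$ of $2\mu-\gamma/2$. Passing to $X_p,X_q$ adds an error of less than $\gamma/100$. Hence
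$$\Big|\frac{64}\epsilon\,d_1(p,q)-\Big(2\mu-\frac\gamma2+\gamma\operatorname{var}(f)\Big)\Big|<\frac\gamma{10}.$$
Since $\operatorname{var}(f)$ is an integer, $\operatorname{var}(f)\ge K$ if and only if $d_1(p,q)>\frac\epsilon{64}\big(2\mu+\gamma(K-1)\big)$. □

### 3.6 Consequences

If we truncate the uniform variables and omit Proposition 1, the same proof classifies three basic comparisons of random variables. Recall that $X$ dominates $Y$ *stochastically* if $F_X\le F_Y$, and *in the convex order* if their means agree and $\Delta_{X,Y}\ge0$.

**Corollary 1.** *Consider two sums of independent random variables, each summand uniform on two given rational values. Deciding stochastic dominance and deciding convex dominance are $\mathrm{coNP}^{\mathrm{PP}}$-complete. Deciding whether the Wasserstein distance $W_1$ exceeds a threshold is $\mathrm{PP}^{\mathrm{PP}}$-complete.*

Nielsen [1999] proved that local operations and classical communication can convert a bipartite pure state with squared Schmidt coefficients $q$ into one with squared coefficients $p$ exactly when $p\succeq q$. Tensor products of two-qubit states correspond to independent networks, so Theorem 1(a) gives the following.

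**Corollary 2.** *Deciding whether one tensor product of two-qubit pure states can be so converted into another, given their rational squared Schmidt coefficients, is $\mathrm{coNP}^{\mathrm{PP}}$-complete. This holds even if all but two of the pairs are returned unchanged.*

## 4 Estimating the Sorted Distance in Independent Markov Networks

If two independent networks differ in one variable, their ordinary total variation distance is just the difference between two parameters. After sorting, even a rough estimate is hard. The proof uses roots of unity to encode constraints, an idea that goes back to Plaisted [1984].

**Theorem 2.** *For every fixed $0<\delta<1$, it is NP-hard to approximate $d_1(p,q)$ within a factor $2^{n^{1-\delta}}$, even for independent networks that differ in one variable.*

*Proof.* We reduce from 4-colorability. Take a graph with vertices $1,\dots,d$ and $m$ edges, and let $e_0,\dots,e_d$ be the standard basis of $\mathbb Z^{d+1}$. Form a list consisting of $e_0$ and of $2e_0+e_j-e_l$ for each edge $jl$. Let $R$ be the sum of a uniformly random subset of this list.

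For a parameter $k$, let $D$ be independent of $R$ and uniform on $\{0,\dots,2^k-1\}^{d+1}$, and put $C=R+4D$. By binary expansion, $C$ is the sum of a uniformly random subset of $m+1+k(d+1)$ vectors. Let $\sigma$ be the total variation distance between $C$ and $C+e_0$.

For $\lambda\in\mathbb Z_4^{d+1}$ and $\mathrm i=\sqrt{-1}$,
$$\mathbb E\,\mathrm i^{\lambda\cdot C}=\frac{1+\mathrm i^{\lambda_0}}2\prod_{jl}\frac{1+\mathrm i^{2\lambda_0+\lambda_j-\lambda_l}}2.\tag{7}$$
If $\lambda_0\ne0$, this is nonzero exactly when $\lambda_0$ is odd and $\lambda_1,\dots,\lambda_d$ is a proper coloring.

*Suppose that the graph is 4-colorable.* For such a $\lambda$, every factor in (7) has modulus at least $2^{-1/2}$. Therefore
$$\sigma\ge\tfrac12\,|1-\mathrm i^{\lambda_0}|\cdot|\mathbb E\,\mathrm i^{\lambda\cdot C}|\ge2^{-m/2-1}.$$

*Suppose that it is not.* Then (7) vanishes whenever $\lambda_0\ne0$, so $R$ and $R+e_0$ have the same distribution modulo 4. Couple $R$ with a copy $R'$, independently of $D$, so that $w=(R+e_0-R')/4$ is an integer vector. We have $\|w\|\le m+1$. Shifting $D$ by a fixed $w$ changes its distribution by at most $\|w\|2^{-k}$ in total variation. Hence $\sigma\le(m+1)2^{-k}$.

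Now choose an integer $N$ larger than every coordinate difference within the union of the supports of $C$ and $C+e_0$. The map $x\mapsto\sum_jN^jx_j$ is injective on this union. Let $Y$ be the image of $C$, and let $X$ be $Y$ plus a fresh uniform sign. For an integer $j$ and $j\le t<j+1$,
$$F_X(t)-F_Y(t)=\tfrac12\big(\Pr(Y=j+1)-\Pr(Y=j)\big).$$
So $W_1(X,Y)$ is the total variation distance between $Y$ and $Y+1$, which is $\sigma$.

After subtracting their common mean, $X$ and $Y$ are sign sums with $n=m+2+k(d+1)$ coefficients, only one of which differs. Apply Proposition 1 with $\zeta=2^{-k}$ and $k\ge m+3$. Then $2d_1(p,q)/\epsilon$ is at least $2^{-m/2-2}$ if the graph is 4-colorable, and at most $(m+3)2^{-k}$ otherwise.

For fixed $\delta$, we can choose $k$ polynomial in $m+d$ so that the ratio of these bounds is at least $2^{k/2}$ and $k/2>2n^{1-\delta}$. An approximation within a factor $2^{n^{1-\delta}}$ then distinguishes the two cases. □

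## 5 Additive Estimates by Variable Elimination

Our reductions use exponentially small differences. Some such precision is necessary, as a routine analysis of the quantization idea behind Rank Variable Elimination [Smith *et al.*, 2017] shows.

**Proposition 2.** *Given two networks of total encoding length $\ell$, elimination orderings of width $w$, and $0<\epsilon<1$, one can approximate $d_1$, $d_\infty$ and $\max_r\sum_{i\ge r}(q_{(i)}-p_{(i)})$ to additive error $\epsilon$ in time $2^{O(w)}\operatorname{poly}(\ell,1/\epsilon)$.*

*Proof.* We may assume that $1/\epsilon$ is an integer. Compute $Z_p$ by variable elimination. Round each nonzero potential entry up to an integer power of $1+\epsilon/(2|\Phi|)$. Dividing the rounded products by $Z_p$ gives $\tilde p$ with $p\le\tilde p\le(1+\epsilon)p$. Sorting preserves pointwise inequalities, so the errors $\tilde p_{(r)}-p_{(r)}$ are non-negative and sum to at most $\epsilon$.

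The exponents are bounded by $\operatorname{poly}(\ell,1/\epsilon)$. Replace an entry with exponent $j$ by the monomial $x^j$ and run variable elimination over Laurent polynomials. This counts the assignments with each total exponent, and all remaining assignments have probability zero. We thus obtain $r\mapsto\tilde p_{(r)}$ as a step function with polynomially many steps. Do the same for $q$, and evaluate the three quantities on the merged steps. □

## 6 Conclusion

We have determined the complexity of three ways of comparing graphical models by their order statistics. Unlike marginal MAP and the same-decision probability, these comparisons stay complete for their classes when all edges are removed. At bounded treewidth they can be approximated additively, but sorting destroys the relative approximability of total variation distance. We leave open whether the exact problems for $d_1$ and $d_\infty$ remain complete when the two networks differ in a single variable.
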